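# One presence record suffices: presence-only classification in polynomial time against an arbitrary absence class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised methods for presence-only data rest on the hope that background observations can replace labels when a gap separates the classes. We prove that they can, in high dimension and in polynomial time, with no model for the absence class. The presence class must be connected, in the sense of a Poincaré inequality with scale $\sigma$. The absence class may be arbitrary and may make up most of the data. If a linear classifier, or a Lipschitz function of a fixed number of unknown projections, separates the classes with margin $\gamma$, then two convex programs and a single presence record attain any prescribed error. The background size and running time are polynomial in the dimension $d$ for every fixed $\gamma/\sigma$, however small. For sub-Gaussian presence classes and linear boundaries, the exponent is $(\sigma/\gamma)^2$ up to logarithms. Statistical query algorithms need an exponent of this order, even when given $d^{0.99}$ labeled examples from both classes.

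Key words: Cluster assumption, Poincaré inequality, Positive and unlabeled data, Semidefinite programming, Transductive support vector machine

## 1 Introduction

In species distribution modeling and gene function prediction, one often holds a few confirmed members of a class, a large unlabeled background sample, and no confirmed non-members. The two classes are also different in kind. Genes that share a function plausibly form a cluster, whereas the genes that lack it are simply all the others. The prevalence is unknown, and is not identifiable without further assumptions (Ward et al., 2009).

Wang and Fang (2013) treated this problem by margin-based semi-supervised learning (SSL). They added a class balance constraint to the transductive support vector machine (TSVM) and tuned it by classification stability. In their simulations, ten presence records gave small test errors. However, their objective is nonconvex, their solver finds a local optimum, and their theorem concerns the most stable tuning parameter rather than the error. Their work thus leaves a basic question: when can so few records provably and efficiently identify the class?

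Existing theory gives partial answers. Distribution-free learning from positive and unlabeled data needs a presence sample proportional to the VC dimension (Mansouri and Ben-David, 2025). Density-based SSL needs few labels, but a background sample exponential in $d$ (Rigollet, 2007). The bounds of Balcan and Blum (2010) grow with the number of large-margin splits of the background, which an unstructured absence class can make exponential. The expansion bounds of Wei et al. (2021) concern global minimizers of nonconvex objectives. The exact margin search of Karnin et al. (2012) has an exponent proportional to the squared radius of the data, which is typically of order $d$.

Known polynomial-time methods need more structure. Kothari and Steinhardt (2017) and Li and Liu (2022) cluster Poincaré mixtures whose means are far apart relative to $\sigma$. Charikar, Steinhardt and Valiant (2017) allow an arbitrary majority of outliers and use a few verified points, as we do. They locate the mean only to a multiple of $\sigma$, which is too coarse to resolve a narrow gap. Cao and Vempala (2023) find narrow gaps in fully polynomial time, provided that the whole background is an affine image of a symmetric log-concave product measure with a slab removed.

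This article shows that connectivity of the presence class alone is enough. One record and polynomially many background points recover the class across an arbitrarily narrow fixed gap, whatever lies on the other side. To our knowledge, no polynomial-time guarantee of this kind was available. The method replaces the TSVM loss by a convex pairwise loss. It lets the fitted polynomials be steep at remote points, using an allowance that is provably too small to split the presence class. It needs neither the prevalence nor tuning against labels.

Section 2 states the model, and Section 3 describes the method. Section 4 gives the error bound and the lower bound, and Section 5 summarizes. Proofs are collected in the Appendix.

## 2 Presence-only data under a one-sided cluster assumption

Let $(X,Y)\in\mathbf R^d\times\{-1,1\}$ have class distributions $P_+$ and $P_-$ and prevalence $\pi=P(Y=1)$. We observe one draw from $P_+$ and $n-1$ independent draws from the background $\pi P_++(1-\pi)P_-$. The generalization error of a classifier $\phi$ is $GE(\phi)=P(Y\ne\phi(X))$. Write $E_+$ for expectation under $P_+$, and $\mu=E_+X$.

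**Assumption 1.** For known numbers $\alpha,\sigma>0$, we have $\pi\ge\alpha$ and
$$\mathrm{Var}_+(g)\le\sigma^2E_+|\nabla g|^2\quad\text{for all smooth }g.\tag{1}$$

The Poincaré inequality (1) says that the presence class has no bottleneck. It is preserved by products, and up to constants by Lipschitz maps and by reweighting bounded above and below. For example, it holds for the uniform distribution on a thickened arc or a ring, joined with any number of Gaussian noise coordinates, with $\sigma$ independent of $d$. For every log-concave distribution, it holds with $\sigma^2$ at most $C\log(3d)$ times the largest eigenvalue of the covariance (Klartag, 2023).

We impose no moment, smoothness or cluster condition on $P_-$. Separation enters only through the following benchmark.

**Definition 1** *(Margin risk)* Let $\mathcal H_r$ consist of the functions $h(x)=H(Vx)$, where $V$ is an $r\times d$ matrix with orthonormal rows and $H$ is 1-Lipschitz. The margin risk is
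$$\eta_{r,\gamma}=\inf_{h\in\mathcal H_r}P(Yh(X)<\gamma).$$

The class $\mathcal H_1$ contains the linear classifiers with their usual geometric margin. More generally, $\eta_{r,\gamma}=0$ whenever some $r$-dimensional projection puts the classes at distance $2\gamma$, whatever their shapes. This covers separated two-moon and bull's eye configurations hidden among noise variables. The class means may coincide.

## 3 SSL under a pairwise margin loss

Searching for the widest gap is unsuitable in this model, since that gap may lie inside the absence class. We instead fit a vector-valued polynomial $F$ that separates as many pairs of points as possible while remaining flat at the data. Such a map can use many gaps at once. By (1), it must be nearly constant on the presence class. Gradient penalties were used in SSL by Bousquet, Chapelle and Hein (2004), and semidefinite relaxations of margin clustering by Xu et al. (2004).

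The obstacle is that a polynomial which crosses a narrow gap is extremely steep far away, where absences may lie. We therefore allow a large gradient at points that are remote along directions chosen by the optimizer. To keep this choice convex, we use the standard sum-of-squares relaxation of a measure on directions.

**Definition 2** *(Pseudo-expectation)* A pseudo-expectation of even degree $m$ is a linear functional $\tilde E$ on polynomials in $u\in\mathbf R^d$ of degree at most $m$, such that $\tilde Eq^2\ge0$ and $\tilde E[(|u|^2-1)q]=0$ whenever the degrees permit. Its mass is $\tilde E1$.

Every finite measure on the unit sphere defines a pseudo-expectation.

Fix $r\ge1$, $0<\gamma\le\sigma$ and a target error $0<\epsilon<1$. Put $\Gamma=r\sigma/\gamma$, and rescale the data so that $\sigma=1$. Let $C_0,\dots,C_3$ be absolute constants, each sufficiently large given its predecessors. Let $\ell$ be the least even integer above $C_1\log\{2\Gamma/(\alpha\epsilon)\}$, and set
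$$\delta=2^{-\ell},\qquad R=34\ell,\qquad\lambda=C_0/(\alpha\epsilon).$$
The degree $m$ and a weight $w$ depend on what else is known about $P_+$.

| Case | Further condition | $m$ is the least even integer above | $w(t)$ |
|---|---|---|---|
| (i) | none | $\exp(C_2\Gamma\ell)$ | $e^{-R}\{(1+\frac t{8m})^m+(1-\frac t{8m})^m\}$ |
| (ii) | sub-Gaussian | $C_2\Gamma^2\ell^2$ | $\{1+(t/b)^m\}/2$, with $b=C_0\sqrt m$ |
| (iii) | log-concave | $C_2\Gamma^2\ell^2\log^2(3d)$ | $\{1+(t/b)^m\}/2$, with $b=C_0\sqrt m\log(3d)$ |

Here sub-Gaussian means that $E_+e^{\langle u,X-\mu\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.

Given a center $\hat\mu$, let $\Phi(x)$ list the monomials in $x-\hat\mu$ of degree at most $m$. For a positive semidefinite matrix $M$ and a pseudo-expectation $\tilde E$ of degree $m$, define
$$F(x)=M^{1/2}\Phi(x),\qquad\psi(x)=\tilde E\,w(\langle u,x-\hat\mu\rangle)\ge0,$$
$$\Delta(x,x')=|F(x)-F(x')|^2+\psi(x)+\psi(x').$$
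With $\beta=(dm)^{-3m}$ and $|\nabla F|$ the Frobenius norm of the Jacobian, the penalty is
$$J=\frac1n\sum_{i=1}^n\big(|\nabla F(x_i)|^2-\psi(x_i)\big)_++\tilde E1+\beta\,\mathrm{tr}M.$$
We solve
$$\min_{M,\tilde E}\ \frac1{n^2}\sum_{i,j=1}^n\big(1-\Delta(x_i,x_j)\big)_++\lambda J.\tag{2}$$
The quantities $\Delta$, $\psi$ and $|\nabla F|^2$ are linear in $(M,\tilde E)$, so (2) is a semidefinite program. The degenerate fit $\Delta\equiv0$ has the largest possible loss, so no class balance constraint is needed.

**Algorithm 1:**

*Step 1.* Pool all observations in random order as $x_1,\dots,x_n$, and let $a$ be the position of the presence record. Among pseudo-expectations of degree $\ell$ and mass one, find $\tilde E_0$ that maximizes, to within 1,
$$\sum_{i,j}\log\big\{(2\ell)^\ell+\tilde E_0\langle u,x_i-x_j\rangle^\ell\big\}.$$
Put $B(i,t)=\{j:\tilde E_0\langle u,x_i-x_j\rangle^\ell\le t^\ell\}$.

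*Step 2.* Draw $c$ uniformly from $B(a,4\ell)$. Let $\hat\mu$ be the mean of the points indexed by $B(c,8\ell)$.

*Step 3.* Solve (2) to within $\delta$.

*Step 4.* Set $\hat\phi(x)=1$ if $\Delta(x_a,x)\le1/2$, and $\hat\phi(x)=-1$ otherwise.

The solvers in Steps 1 and 3 are deterministic and are not given $a$.

## 4 Accuracy and computational cost

### 4.1 Generalization error

**Theorem 1** *Suppose that Assumption 1 holds, that $m$ and $w$ come from a case applicable to $P_+$, and that $n\ge(dm)^{C_3m}$. Algorithm 1 runs in time polynomial in $n$ and the bit length of the data. For every absence distribution $P_-$,*
$$E\,P(Y=1,\hat\phi(X)=-1)\le\epsilon,\qquad E\,GE(\hat\phi)\le\epsilon+\frac{C\ell\sigma^2}{\alpha^3\epsilon\gamma^2}\,\eta_{r,\gamma},$$
*where $C$ is an absolute constant.*

In cases (i) and (ii), $m$ does not depend on $d$, so the cost is polynomial in the dimension. Case (iii) retains the quadratic dependence on $\sigma/\gamma$ for all log-concave classes, including those with exponential tails, at quasi-polynomial cost.

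The first bound needs no separation. Choosing $r$ or $\gamma$ badly can therefore add false presences, but cannot lose the presence class. The second bound tolerates a dimension-free fraction of points inside the gap or on its wrong side. It also makes the prevalence estimable, since $|P(\hat\phi(X)=1)-\pi|\le GE(\hat\phi)$.

A presence class with several clusters needs a record from each.

**Corollary 1** *Suppose that $\eta_{r,\gamma}=0$ and that $P_+$ is a mixture of clusters. Let each cluster satisfy (1) and the condition of the chosen case, and have weight at least $\alpha$ in the background. Run Algorithm 1 separately for $n_l=\lceil\alpha^{-1}\log(1/\epsilon)\rceil$ presence records, with target error $\epsilon/n_l$ and the corresponding background size. Predict presence if any run does. Then the expected generalization error is at most $2\epsilon$.*

### 4.2 A lower bound on the exponent

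A statistical query learner (Kearns, 1998) accesses the background by submitting functions with values in $[-1,1]$. For each, it receives the background mean up to an error $\tau$, which models a sample of size about $\tau^{-2}$. We additionally give the learner actual labeled examples from both classes.

**Theorem 2** *Fix $0<\gamma\le1/20$ and $0<s<1$. There is a family of distributions with $\pi=1/2$ and $\eta_{1,\gamma}=0$, satisfying (1) and the sub-Gaussian condition with $\sigma^2=3$, for which the following holds. Suppose that a learner uses at most $d^{1-s}/8$ labeled examples and at most $\exp(d^{1-s}/8)$ queries, with*
$$\tau\ge2d^{-s/(400\gamma^2)}.$$
*Then, for some member of the family and some valid answers, its expected generalization error is at least $1/2-o(1)$ as $d\to\infty$.*

For linear boundaries, statistical query methods thus cannot improve the exponent of case (ii) by more than logarithmic factors. Increasing the labeled sample from one record to $d^{0.99}$ examples does not change its order.

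## 5 Summary

A connected presence class can be recovered from one record, across any fixed gap visible in a few projections, by convex optimization and without modeling the absences. Degeneration, tuning without absence labels and local optima are all handled by the same program.

The result is theoretical. The constants and the background size are large, and an upper bound on $\sigma$ and a lower bound on $\pi$ must be supplied. Theorem 2 concerns statistical query learners only, and we do not claim that Algorithm 1 belongs to that model. Whether the exponential dependence of $m$ on $\sigma/\gamma$ is necessary in case (i) remains open.

## Appendix: technical proofs

Until the proof of Theorem 2, we take $\sigma=1$. The letter $C$ denotes absolute constants. Note that $m\ge\ell^2$, and that $2^\ell$ exceeds any prescribed power of $2\Gamma/(\alpha\epsilon)$ when $C_1$ is large. Write $p\preceq q$ if $q-p$ is a sum of squares of polynomials in $u$, and put $M_j(u)=E_+\langle u,X-\mu\rangle^j$.

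We use five known results.

**(F1)** Under (1), every 1-Lipschitz $g$ satisfies $P_+(|g-E_+g|>t)\le Ce^{-t/C}$ (Gromov and Milman, 1983).

**(F2)** Let $K$ range over a class of sets of VC dimension $v$, and fix $g\in L^2$. For $N$ independent observations, the expected supremum of the absolute difference between the empirical and true means of $g1_K$ is at most $C\|g\|_2\sqrt{v/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

**(F3)** In case (ii), $M_j\preceq(Cj)^{j/2}|u|^j$ for every even $j$ (Diakonikolas et al., 2024, Theorem 1.6).

**(F4)** If $X$ is log-concave with covariance at most the identity and $G$ is standard Gaussian, then $E\|X-EX\|\le C\log(3d)E\|G\|$ for every seminorm. The isotropic case is due to Eldan and Lehec (2014), combined with the thin-shell theorem of Klartag and Lehec (2025). The stated form follows by a linear change of variables and Jensen's inequality.

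**(F5)** A log-concave distribution satisfies (1) with $\sigma^2$ at most $C$ times the largest variance of a 1-Lipschitz function (Milman, 2009).

We also use, for even $j$,
$$\langle u,z\rangle^j\preceq|z|^j|u|^j,\qquad\langle u,z+z'\rangle^j\preceq2^{j-1}\big(\langle u,z\rangle^j+\langle u,z'\rangle^j\big).\tag{3}$$
The first follows from Lagrange's identity. The second holds because nonnegative binary forms are sums of squares. Finally, the Cauchy–Schwarz inequality shows that a pseudo-expectation of any monomial is at most its mass in absolute value.

The first lemma is the certification theorem of Kothari and Steinhardt (2017). We give a short proof because we need the growth of its constants.

**Lemma 1** *For even $j\ge2$, $M_j\preceq j^j|u|^j$.*

*Proof.* By (1), $E_+|\nabla g|^2-\mathrm{Var}_+(g)$ is a positive semidefinite quadratic form in the coefficients of a polynomial $g$. Substituting $g=\langle u,x-\mu\rangle^j$ gives
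$$M_{2j}\preceq j^2|u|^2M_{2j-2}+M_j^2.$$
In particular, $M_2\preceq|u|^2$. Let $j\ge2$ and assume the claim for even orders below $2j$. If $j$ is odd, then $M_j^2\preceq M_{j-1}M_{j+1}$. Indeed, the difference is $\frac12E[(ZZ')^{j-1}(Z-Z')^2]$ for independent copies $Z,Z'$ of $\langle u,X-\mu\rangle$. Products of sums of squares are sums of squares, so $M_j^2\preceq(j+1)^{2j}|u|^{2j}$ for either parity. It remains to note that
$$j^2(2j-2)^{2j-2}+(j+1)^{2j}\le\{1/4+(3/4)^4\}(2j)^{2j}\le(2j)^{2j}.\qquad\square$$

**The sampling event.** Let $I$ index the pooled points whose true label is 1, and let $\hat E$ denote the average over $I$. Given the labels, these points are independent draws from $P_+$. Given the whole labeled pool, $a$ is uniform on $I$.

Put $\zeta=(dm)^{-C'm}$ for a large absolute constant $C'$. Let $\mathcal E$ be the event that $|I|\ge\alpha n/2$ and
$$|(\hat E-E_+)(q1_K)|\le\zeta\tag{4}$$
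for every monomial $q$ in $x-\mu$ of degree at most $2m$ and every set $K=\{p\le0\}$ with $p$ a polynomial of degree at most $m$.

There are at most $(d+1)^{2m}$ such monomials, each with second moment at most $(4m)^{4m}$. The sets have VC dimension at most $(d+1)^m$. By (F2), Markov's inequality and a binomial tail bound, $P(\mathcal E^c)\le\delta$ when $C_3$ is large.

On $\mathcal E$, every pseudo-expectation of mass one satisfies
$$\hat E\tilde E\langle u,x-\mu\rangle^j\le\tilde EM_j+d^j\zeta\le\tilde EM_j+1\le2j^j\tag{5}$$
for even $j\ge2$ not exceeding $m$ or its degree. Lemmas 2 and 3 are deterministic statements on $\mathcal E$.

Let $I_0=\{i\in I:\tilde E_0\langle u,x_i-\mu\rangle^\ell\le(2\ell)^\ell\}$. Call an index $c$ *admissible* if $I_0\subset B(c,8\ell)$.

**Lemma 2** *We have $|I_0|\ge(1-2\delta)|I|\ge\alpha n/4$. If $a\in I_0$, then $B(a,4\ell)$ contains $I_0$ and consists of admissible indices. If $c$ is admissible, then $|\hat\mu-\mu|\le R$.*

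*Proof.* The first claim follows from (5) and Markov's inequality. By (3), the function $|z|_0=(\tilde E_0\langle u,z\rangle^\ell)^{1/\ell}$ satisfies $|z+z'|_0\le2\max(|z|_0,|z'|_0)$. This gives the second claim.

For the third, we use the optimality argument for log-optimal portfolios (Cover and Thomas, 2006, Chapter 16). Fix a unit vector $v$, and put
$$\rho_{ij}=\frac{(2\ell)^\ell+\langle v,x_i-x_j\rangle^\ell}{(2\ell)^\ell+|x_i-x_j|_0^\ell},\qquad t=n^{-2}.$$
Mixing $\tilde E_0$ with the point mass at $v$, in proportion $t$, improves the objective of Step 1 by at most 1. Therefore
$$e\ge\prod_{i,j}(1-t+t\rho_{ij})\ge(1-t)^{n^2}\prod_{i,j}(1+t\rho_{ij})\ge\frac14\Big(1+t\sum_{i,j}\rho_{ij}\Big),$$
so that $\sum\rho_{ij}\le10n^2$.

Any two indices in $B(c,8\ell)$ satisfy $|x_i-x_j|_0\le16\ell$. Let $\mu_0$ be the mean over $I_0$. Jensen's inequality over $I_0\times B(c,8\ell)$ gives
$$\langle v,\mu_0-\hat\mu\rangle^\ell\le20(16\ell)^\ell(4/\alpha)^2\le(32\ell)^\ell.$$
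Also, $\langle v,\mu_0-\mu\rangle^2\le2\hat E\langle v,x-\mu\rangle^2\le16$. Hence $|\hat\mu-\mu|\le32\ell+4\le R$. $\square$

The next lemma shows that no fit with a small penalty can split the presence class.

**Lemma 3** *If $|\hat\mu-\mu|\le R$, then every feasible $(M,\tilde E)$ satisfies*
$$\frac1{n|I|}\#\{(i,j)\in I^2:\Delta(x_i,x_j)>1/2\}\le4\delta+CJ.$$

*Proof.* We first find a set $K$, of the kind allowed in (4), such that
$$\hat E1_{K^c}\le2\delta,\qquad\hat E(\psi1_K)\le\tilde E1,\qquad P_+(\cdot\mid K)\text{ satisfies (1) with constant }C.\tag{6}$$
If $\tilde E1=0$, then $\psi=0$ and $K=\mathbf R^d$ works. Otherwise, by homogeneity, we may take $\tilde E1=1$ while proving (6).

In case (i), take $K=\mathbf R^d$. The polynomial $w$ is even, and its coefficient of $t^j$ lies in $[0,2e^{-R}8^{-j}/j!]$. By (3) and (5),
$$\hat E\psi\le2e^{-R}\Big\{1+\sum_{j\ge2}\frac{j^j+R^j}{4^jj!}\Big\}\le2e^{-R}(4+e^{R/4})\le1.$$

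In case (ii), again take $K=\mathbf R^d$. By (3), (5), (F3) and $R\le34\sqrt m$,
$$\hat E\tilde E\langle u,x-\hat\mu\rangle^m\le2^{m-1}\{(Cm)^{m/2}+1+R^m\}\le b^m.$$
Thus $\hat E\psi\le1$.

In case (iii), the form $z\mapsto\tilde E\langle u,z\rangle^m$ is convex, since its second derivative along $v$ is $m(m-1)\tilde E[\langle u,z\rangle^{m-2}\langle u,v\rangle^2]\ge0$. Its $m$th root $\|z\|$ is therefore a seminorm. We have $\|z\|\le|z|$ and $E\|G\|^m=(m-1)!!\le m^{m/2}$.

Take the convex set $K=\{x:\|x-\hat\mu\|\le b\}$, on which $\psi\le1$. By (F4), $E_+\|X-\hat\mu\|\le C\sqrt m\log(3d)+R$. Then (F1) gives $P_+(K^c)\le\delta$, and (4) gives $\hat E1_{K^c}\le2\delta$. The distribution $P_+(\cdot\mid K)$ is log-concave, and 1-Lipschitz functions have variance at most 2 under it. Now (F5) completes (6).

For independent $X,X'$ from $P_+$, the last part of (6) gives
$$E\big[|F(X)-F(X')|^21_K(X)1_K(X')\big]\le C\,E_+\big(|\nabla F|^21_K\big).$$
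Both sides are linear in $M$, whose entries are at most $\mathrm{tr}M$ in absolute value. Their coefficients are polynomials of degree at most two in the moments appearing in (4). Recentering a monomial from $\hat\mu$ to $\mu$ multiplies its absolute coefficient sum by at most $(1+R)^{2m}$. Hence replacing $P_+$ by the empirical distribution on $I$ changes either side by at most $\zeta(dm)^{Cm}\mathrm{tr}M\le\beta\,\mathrm{tr}M$.

Using $|\nabla F|^2\le(|\nabla F|^2-\psi)_++\psi$ and (6), we obtain
$$\frac1{n|I|}\sum_{i,j\in I}\Delta(x_i,x_j)1_K(x_i)1_K(x_j)\le CJ.$$
Apply Markov's inequality to the pairs inside $K$. The remaining pairs contribute at most $4\delta$. $\square$

The next two lemmas supply a fit with a small penalty that separates the classes.

**Lemma 4** *There is a nonrandom real function $f_0(x)=\int e^{\mathrm i\langle\xi,x\rangle}\nu(d\xi)$ with the following properties. The complex measure $\nu$ is supported on $|\xi|\le\omega=C\Gamma\ell$ and has total variation at most $\Lambda=\exp(C\Gamma\ell^2)$. Everywhere, $|\nabla f_0|^2\le C\ell/\gamma^2$. With probability at least $1-\eta_{r,\gamma}-2\delta$,*
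$$Yf_0(X)\ge3/4\quad\text{and}\quad|\nabla f_0(X)|^2\le\delta.\tag{7}$$

*Proof.* Choose $H(Vx)$ with margin risk at most $\eta_{r,\gamma}+\delta$. By (F1), a cube $Q$ of side $C\ell$ centered at $V\mu$ satisfies $P_+(VX\notin Q)\le\delta$. Put
$$g(z)=\max\big[-1,\ \min\{H(z)/\gamma,\ 1-\mathrm{dist}(z,Q)/\gamma\}\big].$$
This function is $1/\gamma$-Lipschitz and takes values in $[-1,1]$, and $\|g+1\|_1\le(C\ell)^r$. Moreover, $g(VX)=Y$ with probability at least $1-\eta_{r,\gamma}-2\delta$.

Let $\chi$ be the product of $r$ copies of the probability density proportional to $\{\sin(\kappa t/4)/t\}^4$. Its Fourier transform is supported on $[-\kappa,\kappa]^r$, and $\int|z|^2\chi\le Cr/\kappa^2$. Take $\kappa=C\sqrt r/\gamma$, so that $\int|z|\chi\le\gamma/4$. Then $p=g*\chi$ satisfies
$$|p|\le1,\qquad|p-g|\le1/4,\qquad|\nabla p|\le1/\gamma.$$
Its frequencies have norm at most $\kappa\sqrt r\le C\Gamma$. Its Fourier measure has total variation at most $1+(2\kappa)^r\|g+1\|_1\le e^{Cr\ell}$.

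Define $A(t)=c_\ell\int_0^t(1-z^2)^\ell dz$, with $c_\ell\le1.5\sqrt\ell$ chosen so that $A(1)=1$. This polynomial is odd, and $A(t)\ge t$ on $[0,1]$ by concavity. Also, $|A'|\le c_\ell$ on $[-1,1]$, and $|A'(t)|\le c_\ell2^{-\ell}$ for $3/4\le|t|\le1$.

Set $f_0(x)=A(p(Vx))$. The global gradient bound follows, and (7) holds whenever $g(VX)=Y$. Under multiplication of functions, frequency bounds add and total variation bounds multiply. Since $A$ has degree $2\ell+1$ and absolute coefficient sum at most $c_\ell2^\ell$, the bounds on $\nu$ follow. $\square$

Approximating one plane wave at a time is a known approach to weighted polynomial approximation; see Koehler and Wu (2025). Case (i) below uses the classical Meixner–Pollaczek generating function.

**Lemma 5** *For $0\le\theta\le\omega$, there is a complex polynomial $q_\theta$ of degree at most $m/2$ such that, for all real $t$,*
$$|q_\theta(t)-e^{\mathrm i\theta t}|^2+|q_\theta'(t)-\mathrm i\theta e^{\mathrm i\theta t}|^2\le\delta\Lambda^{-2}w(t).\tag{8}$$

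*Proof.* In cases (ii) and (iii), let $k=m/2$ and take the Taylor polynomial of degree $k-1$. For large $C_2$ we have $k\ge2e\omega b$, so $(\omega b)^k/k!\le2^{-k}$. The two errors are at most $2^{-k}|t/b|^k$ and $k2^{-k}|t/b|^{k-1}$. The left side of (8) is therefore at most $2(1+k^2)4^{-k}w(t)$. This suffices, since $\log(\Lambda^2/\delta)\le C\Gamma\ell^2\le Cm/C_2$.

In case (i), expand, for complex $|z|<1$,
$$\exp\Big\{\frac{\mathrm it}{100}\log\frac{1+z}{1-z}\Big\}=\sum_{j\ge0}p_j(t)z^j.$$
Here $p_j$ is a polynomial of degree at most $j$. The imaginary part of the logarithm has modulus below $1.6$, so Cauchy's estimate gives $|p_j(t)|\le e^{|t|/60}$. The Taylor coefficients of the logarithm are at most 2, so differentiating in $t$ gives $|p_j'(t)|\le je^{|t|/60}$.

At $z=\tanh(50\theta)$, the series equals $e^{\mathrm i\theta t}$ and $1-z\ge e^{-100\omega}$. Let $q_\theta$ be its partial sum through $k=\lfloor\sqrt m\rfloor$. Both errors are at most $Se^{|t|/60}$, where
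$$S=\sum_{j>k}jz^j\le(k+1)e^{200\omega}\exp\{-(k+1)e^{-100\omega}\}.$$
Since $m\ge\exp(C_2\Gamma\ell)$, we have $2S^2\le\delta\Lambda^{-2}e^{-R}$ for large $C_2$.

Put $T=8m$. For $|t|\le T$, we have $w(t)\ge e^{-R}(1+|t|/T)^m\ge e^{-R}2^{|t|/8}$, which proves (8) in this range.

On $[-T,T]$, both $q_\theta$ and $q_\theta'$ are bounded by $(2+\omega)e^{2m/15}$. For $|t|>T$, Chebyshev's growth inequality for polynomials bounds the left side of (8) by
$$8(2+\omega)^2e^{4m/15}(2|t|/T)^{2k}.$$
In the same range, $w(t)\ge e^{-R}2^{m-4k}(2|t|/T)^{2k}$. Since $4/15<\log2$, (8) again holds for large $C_2$. $\square$

**Proof of Theorem 1:** Call a pooled point *regular* if it satisfies (7), and let $\hat\eta$ be the fraction of irregular points. Then $E\hat\eta\le\eta_{r,\gamma}+3\delta$. Work on $\mathcal E$, and fix an admissible $c$.

*A competitor.* Write each frequency as $\xi=\theta u$ with $\theta\ge0$ and $|u|=1$. Define
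$$f(x)=\mathrm{Re}\int q_\theta(\langle u,x-\hat\mu\rangle)e^{\mathrm i\langle\xi,\hat\mu\rangle}\nu(d\xi),\qquad\psi^*(x)=\frac{2\delta}\Lambda\int w(\langle u,x-\hat\mu\rangle)|\nu|(d\xi).$$
The function $\psi^*$ comes from a measure $\tilde E^*$ on the sphere of mass at most $2\delta$. By (8) and the Cauchy–Schwarz inequality,
$$|f-f_0|^2+|\nabla f-\nabla f_0|^2\le\psi^*/2\quad\text{on all of }\mathbf R^d.\tag{9}$$
Because (9) holds everywhere, no tail condition on $P_-$ is needed.

Let $M^*$ be the outer product of the coefficient vector of $f$ with itself. By (8), $|q_\theta|\le2$ on $[-1,1]$. Its Chebyshev expansion then bounds its absolute coefficient sum by $6\cdot3^{m/2}$. The coefficient sum of $f$ is thus at most $6\Lambda(3\sqrt d)^{m/2}\le(dm)^m$, which gives $\beta\,\mathrm{tr}M^*\le\delta$.

By (9), $(|\nabla f|^2-\psi^*)_+\le2|\nabla f_0|^2$. The penalty of $(M^*,\tilde E^*)$ therefore satisfies
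$$J^*\le C\ell\gamma^{-2}\hat\eta+5\delta.\tag{10}$$
If $x$ and $x'$ are regular points with opposite labels, then (9) also gives
$$9/4\le|f_0(x)-f_0(x')|^2\le2|f(x)-f(x')|^2+2\psi^*(x)+2\psi^*(x')=2\Delta^*(x,x').$$
Hence $\Delta^*\ge1$ on all such pairs.

*The fitted solution.* Let $(M,\tilde E)$ be the output of Step 3. Comparison with the zero solution gives $J\le2/\lambda$. By Lemma 3, the fraction of pooled points that are missed presences, averaged over $a\in I$, is at most
$$4\delta+C/\lambda.\tag{11}$$

Next, compare with $(M+M^*,\tilde E+\tilde E^*)$. Its penalty is at most $J+J^*$. Its loss is no larger on any pair, and is zero on regular pairs with opposite labels. Near-optimality implies
$$\frac1{n^2}\sum_{\text{regular opposite pairs}}\big(1-\Delta(x_i,x_j)\big)_+\le\lambda J^*+\delta.$$
At most $2\hat\eta n^2$ pairs contain an irregular point. By (10), the fraction of pooled points that are false presences, averaged over $a\in I$, is at most
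$$\frac n{|I|}\,(2\hat\eta+2\lambda J^*+2\delta)\le\frac{C\lambda}\alpha\big(\ell\gamma^{-2}\hat\eta+\delta\big).\tag{12}$$

*Dependence on the record.* Given the labeled pool, the fit depends on $a$ only through $c$. By Lemma 2, $a\notin I_0$ with probability at most $2\delta$. For $a\in I_0$, only admissible $c$ occur, and each pair $(a,c)$ has probability at most $4/(\alpha n|I|)$. Summing over $c$ shows that (11) and (12) bound the conditional expected error fractions, after multiplication by $4/\alpha$ and addition of $2\delta$. The event $\mathcal E^c$ adds at most $\delta$.

*Generalization.* The classifier $\hat\phi$ thresholds a polynomial of degree at most $2m$. Such classifiers have VC dimension at most $(d+1)^{2m}$. Apply (F2) to the $n-1$ background points with their unobserved labels. Each expected population error is then at most twice its pooled counterpart, plus $\delta$. Altogether,
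$$E\,P(Y=1,\hat\phi(X)=-1)\le\frac C\alpha\Big(\frac1\lambda+\delta\Big),\qquad E\,P(Y=-1,\hat\phi(X)=1)\le\frac{C\lambda\ell}{\alpha^2\gamma^2}(\eta_{r,\gamma}+\delta).$$
The choice of $C_0$ makes the term in $1/\lambda$ at most $\epsilon/2$. The choice of $C_1$ makes the terms in $\delta$ sum to at most $\epsilon/2$. This proves both bounds.

*Running time.* Both programs are convex and have size polynomial in $n$. The variables in Step 1 are bounded by 1. In Step 3, we may impose $\tilde E1+\beta\,\mathrm{tr}M\le2$ without changing the minimum. The ellipsoid method therefore reaches the required accuracies in polynomial time. $\square$

**Proof of Corollary 1:** In Lemma 4, replace $Q$ by the union of one cube per cluster. There are at most $1/\alpha$ clusters, so the bound on $\Lambda$ keeps its form.

For a given run, condition on the cluster of its record, and let $I$ index the points from that cluster. The proof above never requires the points outside $I$ to be absences. It therefore bounds the expected missed mass of this cluster, plus the expected mass of false presences, by $\epsilon/n_l$. Sum over the runs. The clusters that receive no record have expected total mass at most $(1-\alpha)^{n_l}\le\epsilon$. $\square$

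**Proof of Theorem 2:** We use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017), together with a change of measure for the labeled examples.

*A gap invisible to low moments.* Let $k=\lfloor1/(100\gamma^2)\rfloor$, and let $g(t)=p(t)e^{-t^2/2}$ with $\deg p\le k$. This function lies in the span of the Hermite functions whose eigenvalues for $-d^2/dt^2+t^2$ are at most $2k+1$. Thus $\|g'\|_2\le\sqrt{2k+1}\,\|g\|_2$, and
$$\|g\|_\infty^2\le\|g\|_2\|g'\|_2\le\sqrt{2k+1}\,\|g\|_\infty\|g\|_1.$$
Since $2\gamma\sqrt{2k+1}\le1/3$, the interval $(-\gamma,\gamma)$ carries at most a third of $\|g\|_1$. For a standard normal $Z$, it follows that
$$\big|E[p(Z)1_{|Z|<\gamma}]\big|\le\tfrac12E\big[|p(Z)|1_{|Z|\ge\gamma}\big].$$
By the Hahn–Banach theorem, there is a function $g_0$ with $|g_0|\le1/2$ such that $E[p(Z)1_{|Z|<\gamma}]=E[p(Z)g_0(Z)1_{|Z|\ge\gamma}]$ for all such $p$. By symmetrization, we may take $g_0$ even. Then $L(t)=\{1+g_0(t)\}1_{|t|\ge\gamma}$ satisfies $E[L(Z)p(Z)]=Ep(Z)$ whenever $\deg p\le k$.

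For a unit vector $v$, let $X$ have density $L(\langle v,x\rangle)$ with respect to the standard Gaussian, and let $Y=\mathrm{sign}\langle v,X\rangle$. Then $\pi=1/2$ and $\eta_{1,\gamma}=0$. The presence class is a Gaussian restricted to a halfspace and reweighted by a factor in $[1/2,3/2]$. By the Bakry–Émery and Holley–Stroock theorems, it has log-Sobolev constant at most 3, on the scale where the Gaussian has constant 1. This implies (1) and the sub-Gaussian condition with $\sigma^2=3$ (Bakry, Gentil and Ledoux, 2014, Chapter 5).

*Few directions affect a query.* Put $\rho=d^{-s/2}$. Suppose that $g(Z)$ is square integrable and orthogonal to all polynomials of degree below $j$. Its Hermite expansion gives
$$\big|E[g(\langle v,G\rangle)g(\langle v',G\rangle)]\big|\le|\langle v,v'\rangle|^jEg(Z)^2.$$
Fix $|\phi|\le1$ and $t>0$ with $t^2\ge2\rho^jEg(Z)^2$. Let $W$ be the set of $v$ with $E[\phi(G)g(\langle v,G\rangle)]>t$. If $N$ vectors in $W$ have pairwise inner products at most $\rho$ in modulus, then the Cauchy–Schwarz inequality gives
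$$N^2t^2\le(N+N^2\rho^j)Eg(Z)^2,$$
so $N\le\rho^{-j}$. A maximal such family covers $W$ by double caps, each of uniform measure at most $2e^{-d\rho^2/2}$. Hence $W$ has measure at most $2\rho^{-j}e^{-d\rho^2/2}$.

*The learner.* Let the oracle return the standard Gaussian mean whenever that answer is valid. Fix the labeled examples and the learner's random seed, and run the learner with Gaussian answers. This fixes its $N_q$ queries and its output.

Apply the preceding bound to each query and its negative, with $g=L-1$, $j=k+1$ and $t=\tau$. This is permitted because $|L-1|\le1$ and $\tau^2\ge2\rho^{k+1}$. Apply it also to the output, with $g(z)=L(z)\,\mathrm{sign}(z)$, $j=1$ and $t=2\sqrt\rho$; here $Eg(Z)^2\le3/2$. Outside a set of directions of measure at most
$$(4N_q+2)\rho^{-k-1}e^{-d^{1-s}/2},$$
all the Gaussian answers are valid and the output has error at least $1/2-\sqrt\rho$.

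Finally, draw $v$ uniformly. The labels are independent of $v$, and each class has density at most 3 with respect to the standard Gaussian. With $n_l$ labeled examples, the probability that $v$ falls in the exceptional set is therefore at most $3^{n_l}$ times the displayed bound. Under the stated limits on $n_l$ and $N_q$, this tends to zero. The error averaged over $v$ is thus at least $1/2-o(1)$. $\square$

## References

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[2] Balcan, M.-F. and Blum, A. (2010). A discriminative model for semi-supervised learning. *J. ACM*, **57**(3).

[3] Bousquet, O., Chapelle, O. and Hein, M. (2004). Measure based regularization. *Adv. Neural Inf. Process. Syst.*, **16**.

[4] Cao, X. and Vempala, S. (2023). Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435.

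[5] Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. In *Proc. STOC*.

[6] Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

[7] Diakonikolas, I., Hopkins, S., Pensia, A. and Tiegel, S. (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

[8] Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*.

[9] Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*. Springer.

[10] Gromov, M. and Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*, **105**, 843-854.

[11] Karnin, Z., Liberty, E., Lovett, S., Schwartz, R. and Weinstein, O. (2012). Unsupervised SVMs: on the complexity of the furthest hyperplane problem. In *Proc. COLT*.

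[12] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, **45**, 983-1006.

[13] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*

[14] Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv preprint.

[15] Koehler, F. and Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv preprint.

[16] Kothari, P. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

[17] Li, J. and Liu, A. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *Proc. STOC*. arXiv:2112.00706.

[18] Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.

[19] Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, **177**, 1-43.

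[20] Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.*, **8**, 1369-1392.

[21] van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

[22] Wang, J. and Fang, Y. (2013). Analysis of presence-only data via semi-supervised learning approaches. *Comput. Statist. Data Anal.*, **59**, 134-143.

[23] Ward, G., Hastie, T., Barry, S., Elith, J. and Leathwick, J. (2009). Presence-only data and the EM algorithm. *Biometrics*, **65**, 554-563.

[24] Wei, C., Shen, K., Chen, Y. and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. In *Proc. ICLR*.

[25] Xu, L., Neufeld, J., Larson, B. and Schuurmans, D. (2004). Maximum margin clustering. *Adv. Neural Inf. Process. Syst.*, **17**.
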